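\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\Hel}{\mathsf H}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\vio}{\mathrm{vio}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Replay Once, Then Average: Optimal Strong Regret and Violation\\
for Constrained MDPs with Stochastic Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic constrained Markov decision processes (CMDPs) with $S$ states, $A$ actions, horizon $H$ and $m$ constraints whose thresholds are observed only through noise. We design \textit{Replay Once, Then Average} (\textit{ROTA}), which runs a primal-dual learner on stored transitions and deploys averages of its iterates. All guarantees concern strong regret and strong violation, where errors in different episodes cannot cancel, and all depend on $m$ only through logarithms. Over $T$ episodes, the optimistic variant has regret and violation $\tO(\sqrt{SAH^3T}+S^2AH^3)$ without Slater's condition. Under an unknown Slater margin $\xi$, the pessimistic variant has violation $\tO(SAH^3/\xi+S^2AH^3)$, independent of $T$, and its regret bound is larger by a factor $H/\xi$. Given a strictly safe baseline, it has no violation at all. Lower bounds show that each leading term is optimal in $S$, $A$, $H$, $T$ and $\xi$, up to logarithmic factors.
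\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) asks an agent to maximise its reward while keeping several expected utilities above their thresholds \cite{altman}. Zuo and He \cite{spot} introduced a version in which the thresholds must also be learnt from noisy signals. Their algorithm, SPOT, has $\tO(\sqrt T)$ reward regret and constraint violation over $T$ episodes. These bounds need Slater's condition and grow polynomially with the number of constraints. They are also \emph{weak}: an unsafe episode can be offset by a safe one.

Sharper results are known, but each gives something up. Efroni et al.\ \cite{efroni} bound the \emph{strong} metrics, which forbid such offsetting, at a rate that exceeds the unconstrained lower bound $\sqrt{SAH^3T}$ \cite{domingues} by a factor $\sqrt{SH}$. Liu, Li and Yang \cite{lly} reach $\sqrt{SAH^3T}$ for the weak metrics and one constraint with a known threshold. Their proof takes a union bound over a grid of multipliers, which would be exponentially large in $m$, and they leave multiple constraints open. The bounds we know for algorithms with bounded or zero strong violation lose at least a factor $\sqrt S$ in regret. We therefore ask:
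\begin{quote}\centering
\textit{What are the optimal strong regret and violation of a CMDP with many unknown thresholds, and how much regret does it cost to keep the violation bounded?}
\end{quote}
We answer both questions, up to logarithmic factors and additive terms that do not grow polynomially with $T$. Our \textbf{contributions} are the following; see also Table~\ref{tab:compare}.

\begin{itemize}[leftmargin=12pt]
\item \textbf{Optimal strong bounds with many constraints.} Optimistic ROTA has strong regret and violation with leading term $\tO(\sqrt{SAH^3T})$, assuming only that a feasible policy exists (Theorem~\ref{thm:opt}).
\item \textbf{Optimal learning with bounded or zero violation.} Pessimistic ROTA has violation independent of $T$ and regret with leading term $\tO(\sqrt{SAH^5T}/\xi)$. It needs neither the Slater margin $\xi$ nor a safe policy. If a strictly safe policy is given, every episode is feasible (Theorem~\ref{thm:pes}).
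\item \textbf{A tight safety-performance trade-off.} Violation of order $SAH^3/\xi$ is unavoidable, and pushing the violation below a constant multiple of $\sqrt{SAH^3T}$ already forces regret of order $\sqrt{SAH^5T}/\xi$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Leading terms for general transitions, without logarithms. Here $\xi_0\le\xi$ is the margin of a given baseline. Rows marked $\dagger$ omit the dependence on $S,A,H,m$. CV-OPS and MA-OPS also allow adversarial rewards. For the first two rows see Remark~\ref{rem:compare}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Algorithm & Regret & Violation & Scope\\
\midrule
SPOT \cite{spot} & $\sqrt{S^2AH^4T}$ & $\sqrt{S^2AH^4T}$ & weak; further $m$ and Slater factors\\
OptCMDP \cite{efroni} & $\sqrt{S^2AH^4T}$ & $\sqrt{S^2AH^4T}$ & strong\\
Liu, Li and Yang \cite{lly} & $\sqrt{SAH^3T}$ & $\sqrt{SAH^3T}$ & weak; $m=1$\\
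\textbf{Theorem~\ref{thm:opt}} & $\sqrt{SAH^3T}$ & $\sqrt{SAH^3T}$ & strong\\
\midrule
FlexDOME$^\dagger$ \cite{flex} & $T^{5/6}$ & constant & strong\\
CV-OPS$^\dagger$ \cite{hard} & $\sqrt T/\min\{\xi,\xi^2\}$ & $1/\xi^4$ & strong violation\\
\textbf{Theorem~\ref{thm:pes}(a)} & $\sqrt{SAH^5T}/\xi$ & $SAH^3/\xi+S^2AH^3$ & strong\\
\midrule
DOPE+ \cite{dopeplus} & $\sqrt{S^2AH^5T}/\xi_0$ & $0$ & baseline given; $m=1$\\
MA-OPS \cite{maops} & $\sqrt{S^2AH^6T}/\xi$ & $0$ & baseline given\\
\textbf{Theorem~\ref{thm:pes}(b)} & $\sqrt{SAH^5T}/\xi$ & $0$ & baseline given\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related Works.}
Strong $\tO(\sqrt T)$ bounds have also been obtained by policy optimisation \cite{strong} and, without strict feasibility, in linear CMDPs \cite{zhou}. FlexDOME \cite{flex} treats stochastic thresholds with bounded strong violation and last-iterate convergence; its regret is $\tO(T^{5/6})$ or $\tO(T^{6/7})$, depending on the version. Zero violation from a known baseline is studied in \cite{optpess,dope,dopeplus}. The plan of first finding a baseline and then mixing with it appears in \cite{hard,maops}, and our pessimistic variant follows it, using the mixing rule of \cite{hard}. Lower bounds of order $\sqrt T/\xi$ are proved in \cite{hard,maops}, and Vaswani et al.\ \cite{vaswani} identify the price of strict feasibility under a generative model.

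For unconstrained adversarial MDPs, Li and Tsuchiya \cite{litsuchiya} recently obtained the minimax regret by correcting the losses with temporal-difference errors. Zhang \cite{zhang} obtained near-optimal regret by reducing transition errors to squared Hellinger distances. Our primal learner relies on both mechanisms, and we do not claim its rate (Lemma~\ref{lem:primal}) as new. We prove a version suited to replayed samples, building also on log-barrier updates \cite{biasnomore} and loss shifting \cite{shift}. Pairing such a learner with a dual player controls only averages of its iterates, which does not bound the strong metrics. Our main step is to deploy only averages while still supplying the learner with the data it needs. For this we adapt the sample queues of \cite{joulani,mandel}. We avoid Slater's condition through the inexact Newton level-set method of \cite{levelset}.

\section{Preliminaries}

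\paragraph{Constrained Markov decision process (CMDP)}
There are $S$ states, $A$ actions, $H$ steps and $m\ge1$ constraints. Every episode starts at $s_1$. We write $x=(h,s,a)$ for a step-state-action triple, $\X$ for the set of triples, $\X_h$ for those at step $h$, and $d=|\X|=SAH$. At $x$ the agent observes an \emph{outcome}: a reward $\tilde r$, utilities $\tilde g_i$ and threshold signals $\tilde\alpha_i$ for $i\in[m]$, all in $[0,1]$, and a next state $s'$. The outcome is drawn independently of the past from an unknown law that depends only on $x$. Its means are $r(x)$, $g_i(x)$ and $\alpha_{i,h}$, and $s'$ has law $p(x)$. The thresholds are $\alpha_i=\sum_h\alpha_{i,h}$. This is the model of \cite{spot}; constant signals give an ordinary CMDP. We let $\N$ be a known upper bound on the support size of every $p(x)$. The choice $\N=S$ is always valid.

\paragraph{Value functions and objective functions}
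A \emph{policy} is a finite mixture of Markov policies: one component is drawn at the start of the episode and followed throughout, as in \cite{lly,hard,maops}. Its occupancy measure $q^\pi(x)$ is the probability of visiting $x$, and $V^\pi_v=\ip{q^\pi}{v}$. Mixtures and Markov policies generate the same occupancy measures \cite{altman}. We assume that
\[
\max_\pi V_r^\pi\quad\text{s.t.}\quad V_{g_i}^\pi\ge\alpha_i\quad(\forall i\in[m])
\]
is feasible, and let $\pi^\star$ be a solution. The \emph{Slater margin} is $\xi=\max_\pi\min_{i\in[m]}(V^\pi_{g_i}-\alpha_i)\in[0,H]$.

\paragraph{Training process}
Before episode $t\in[T]$ the agent selects a policy $\pi_t$ from its past observations. Put $\reg(\pi)=[V_r^{\pi^\star}-V_r^\pi]_+$ and $\vio(\pi)=\max_{i\in[m]}[\alpha_i-V_{g_i}^\pi]_+$. The strong regret and strong violation are
\[
\R_T^+(r)=\sum_{t=1}^T\reg(\pi_t),\qquad \R_T^+(g)=\sum_{t=1}^T\vio(\pi_t).
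\]
They dominate the weak metrics $\sum_t(V_r^{\pi^\star}-V_r^{\pi_t})$ and $\max_i\sum_t(\alpha_i-V_{g_i}^{\pi_t})$ used in \cite{spot}.

\paragraph{Other notations}
The symbol $\lesssim$ hides only universal constants. The symbol $\tO$ also hides polylogarithmic factors in $m,S,A,H,T,1/\delta$ and, where $\xi$ appears, in $H/\xi$. The squared Hellinger distance is $\Hel^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2\in[0,2]$.

\section{Uncertainty of Environment: A Replay Perspective}

We first turn the learning problem into a sequence of feasibility problems. We then give the estimators, a procedure for one feasibility problem, and the full algorithm.

\subsection{Stochastic Thresholds in Terms of Shortfalls}

Let $I=\{\bot,0,1,\dots,m\}$. From each outcome form
\[
\tilde u_\bot=0,\qquad \tilde u_0=\tilde r,\qquad \tilde u_i=\tilde g_i-\tilde\alpha_i\quad(i\in[m]).
\]
These numbers lie in $[-1,1]$. Let $u_i(x)$ be their means and $J_i(\pi)=\ip{q^\pi}{u_i}$. Since $q^\pi$ has mass one on each $\X_h$, we have $J_0(\pi)=V_r^\pi$ and $J_i(\pi)=V_{g_i}^\pi-\alpha_i$. The thresholds therefore need no separate estimator.

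For \emph{targets} $b=(b_0,\dots,b_m)\in[0,H]^{m+1}$, with $b_\bot=0$, define the shortfalls
\[
y_i(\pi)=b_i-J_i(\pi),\qquad Y(\pi)=\max_{i\in I}y_i(\pi).
\]
The dummy index $\bot$ makes $Y$ nonnegative, and $Y$ is convex under mixing. We always have $Y\ge\vio$. If $b_0\ge J_0(\pi^\star)$, then also $Y\ge\reg$.

\subsection{Estimators}

Outcomes observed at $x$ are stored in a first-in-first-out queue. A \emph{planner} works in internal rounds $k=1,\dots,n$. It sees an outcome only by \emph{reading} it, which removes it from the queue, and it never inspects queue lengths. For a confidence level $\delta$, set
\begin{equation}\label{eq:param}
\ell=\Big\lceil4\log_2\frac{8(m+2)dn}{\delta}\Big\rceil,\quad
\eta=\frac{\min\{1,\ell\sqrt{d/n}\}}{8H},\quad
B=B(n,\delta)=C_0\big(\ell H\sqrt{dn}+\ell^2\N dH^2\big),
\end{equation}
where the universal constant $C_0\ge2$ is fixed in Appendix~\ref{app:optimality}.

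Let $R_k(x)$ be the number of reads at $x$ before round $k$. Let $\hat u_k(x)$ be the mean of $\tilde u$ over these reads, or $0$ if there are none. With $\hat p^j(x)$ the empirical law of $s'$ in the first $j$ reads, define
\[
\mathcal P_k(x)=\big\{p':\ \Hel^2(\hat p^j(x),p')\le2\N\ell/j\ \text{ for all }1\le j\le R_k(x)\big\}.
\]
Let $\mathcal Q_k$ be the set of occupancy measures of Markov policies under kernels with $p'(x)\in\mathcal P_k(x)$ for all $x$. As in \cite{rosenberg}, it is a linear image of the set of flows $\mu(x,s')$ that obey flow conservation and have $\mu(x,\cdot)$ in the convex cone generated by $\mathcal P_k(x)$. Hence it is convex and compact, and normalising a flow recovers a policy and a kernel. The planner works in the nested sets
\[
\mathcal V_k=\{(\mu+1/n)/2:\mu\in\mathcal Q_k\}\subseteq[1/(2n),1]^{\X},
\]
with the log-barrier divergence $D(v,v')=\sum_x\big(\frac{v(x)}{v'(x)}-1-\ln\frac{v(x)}{v'(x)}\big)$.

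\subsection{Feasibility and Dual Certificates}

Algorithm~\ref{alg:test} tests whether the targets $b$ can be met. It maintains a primal point $\nu_k\in\mathcal V_k$ and a distribution $\lambda_k$ on $I$. In each round it makes some single-step \emph{requests} and one simulated \emph{rollout}. Let $M_k(x)$ and $N_k(x)$ count the requests and the rollout arrivals at $x$ before round $k$. In round $k$ we say that
\begin{itemize}[leftmargin=12pt]
\item $x$ is \emph{open} if $N_k(x)\ge2\ell$ and $M_k(x)<8N_k(x)$;
\item $x$ has \emph{level} $j$ if $2^{j-1}\le1/\nu_k(x)<2^j$, so that at most $\log_2(4n)\le\ell$ levels occur;
\item $x$ is \emph{boosted} if this is one of the first $8\ell$ rounds in which it has its current level.
\end{itemize}
The rounds are grouped into consecutive \emph{windows}, each followed by one block of real episodes.

\begin{algorithm}[t]
\caption{\textsc{Test}$(b,n,\delta)$}
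\label{alg:test}
\begin{algorithmic}[1]
\STATE Start with empty queues, uniform $\lambda_1$, and $\nu_1=\arg\max_{v\in\mathcal V_1}\sum_x\ln v(x)$.
\FOR{$k=1,\dots,n$}
\STATE Choose a Markov policy $\pi^k$ and a kernel $\tilde p_k(x)\in\mathcal P_k(x)$ with occupancy measure $\mu_k=2\nu_k-1/n$.
\STATE Compute the value function $W_{k,h}$ of $\pi^k$ under $\tilde p_k$ and rewards $\ip{\lambda_k}{\hat u_k(x)}$, with $W_{k,H+1}=0$.
\FOR{$x=(h,s,a)\in\X$}
\STATE Draw a request indicator $\chi_k(x)\sim\mathrm{Bernoulli}(\nu_k(x))$. If $\chi_k(x)=0$, set $\Delta_k(x)=0$.
\STATE If $\chi_k(x)=1$ and $x$ is open, read $(\tilde u,s')$ and set $\Delta_k(x)=\ip{\lambda_k}{\tilde u}+W_{k,h+1}(s')-W_{k,h}(s)$.
\STATE If $\chi_k(x)=1$ and $x$ is not open, \emph{refuse} the request and set $\Delta_k(x)=2H$.
\STATE Set $\zeta_k(x)=1/2$ if $x$ is boosted, and $\zeta_k(x)=\eta\Delta_k(x)+\eta^2\Delta_k(x)^2$ otherwise.
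\ENDFOR
\STATE Roll out $\pi^k$ from $s_1$, reading one outcome at each triple. On arrival at a triple with $N_k(x)<2\ell$, stop without reading. Let $\hat y_{k,i}$ be $b_i$ minus the sum of $\tilde u_i$ over the reads of this rollout.
\STATE Set $\nu_{k+1}=\arg\min_{v\in\mathcal V_{k+1}}D\big(v,\nu_k/(1-\zeta_k)\big)$ and $\lambda_{k+1,i}\propto\lambda_{k,i}\exp(\eta\hat y_{k,i})$.
\STATE Set $G_k=\sum_{k'\le k}\ip{\lambda_{k'}}{\hat y_{k'}}$.
\IF{$G_k\ge7B$, or $k=n$, or some arrival count has just reached one of $2\ell,4\ell,8\ell,\dots$}
\STATE Close the current window $w$ and reset $\lambda_{k+1}$ to uniform.
\STATE Play $\bar\pi_w=\frac1{|w|}\sum_{k'\in w}\pi^{k'}$ for $150|w|$ real episodes and append the outcomes to the queues.
\ENDIF
\STATE If $G_k\ge7B$, \emph{reject} and leave the loop.
\ENDFOR
\RETURN the number of rounds $\tau$, the mixture $\bar\pi=\frac1\tau\sum_{k\le\tau}\pi^k$, and $\Lambda=\sum_{k\le\tau}\lambda_k$.
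\end{algorithmic}
\end{algorithm}

The procedure \emph{fails} if a read meets an empty queue or a confidence set becomes empty. After a failure it plays an arbitrary policy. The next lemma is the core of the paper and is proved in Appendices~\ref{app:success}--\ref{app:optimality}.

\begin{lemma}[Feasibility test]\label{lem:test}
For any targets $b$, with probability at least $1-\delta$, \textsc{Test}$(b,n,\delta)$ does not fail and the following hold.
\begin{enumerate}[label=(\roman*)]
\item It plays $150\tau$ episodes in at most $d\ell$ blocks, and $\sum_tY(\pi_t)\le1350B$ over these episodes.
\item Its output satisfies $Y(\bar\pi)\le9B/\tau$.
\item If it rejects, then $\ip{\Lambda}{y(\pi)}\ge6B$ for every policy $\pi$.
\end{enumerate}
\end{lemma}

\begin{remark}
Part (i) holds even when the targets cannot be met. A rejection therefore costs only $O(B)$, and it comes with a dual certificate $\Lambda$ of infeasibility.
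\end{remark}

\subsection{A Primal-Dual Approach with Strong Guarantees}

ROTA has two variants, given in Algorithm~\ref{alg:rota}. Both are interrupted after $T$ real episodes. An undefined target, or one outside $[0,H]$, counts as a failure.

\begin{algorithm}[t]
\caption{\textbf{ROTA}}
\label{alg:rota}
\begin{algorithmic}[1]
\STATE \textbf{Optimistic variant} $(T,\delta)$. Set $z_1=H$, $j_{\max}=\lceil\log_{4/3}T\rceil+2$ and $B=B(T,\delta/j_{\max})$.
\FOR{$j=1,2,\dots$}
\STATE Run \textsc{Test}$((z_j,0,\dots,0),T,\delta/j_{\max})$. If it rejects, set $z_{j+1}=z_j-6B/\Lambda_0$.
\ENDFOR
\STATE \textbf{Pessimistic variant} $(T,\delta)$.
\FOR{$j=1,2,\dots$, until a call does not reject (the \emph{search})}
\STATE Set $\epsilon_j=2^{-j}H$, $\delta_j=2^{-j-2}\delta$ and $n_j=\min\{n\ge1:18B(n,\delta_j)\le\epsilon_jn\}$.
\STATE Run \textsc{Test}$((0,\epsilon_j,\dots,\epsilon_j),n_j,\delta_j)$.
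\ENDFOR
\STATE Run the optimistic variant $(T,\delta/4)$ under \textsc{Shield}$(\bar\pi,\epsilon_j/2,\delta/4)$, where $\bar\pi$ is the last output.
\end{algorithmic}
\end{algorithm}

\paragraph{The shield}
The wrapper \textsc{Shield}$(\pi^0,\xi_0,\delta)$ takes a baseline with $J_i(\pi^0)\ge\xi_0>0$ for all $i\in[m]$. Let $\ell'=\ln(4mT^2/\delta)$. Suppose the wrapped procedure has asked for a block of episodes of a policy $\pi$, and $j$ of them have been delivered. Let $\hat J_i$ be the mean of $\sum_h\tilde u_i$ over these $j$ episodes. Put $U_0=H$ and, for $j\ge1$,
\[
U_j=\min\Big\{H,\ \max_{i\in[m]}\big[H\sqrt{2\ell'/j}-\hat J_i\big]_+\Big\}.
\]
The shield plays $\beta\pi+(1-\beta)\pi^0$ with $\beta=\xi_0/(\xi_0+U_j)$. It delivers the episode if $\pi$ was drawn and discards it otherwise. If a baseline is known in advance, we also run the search under \textsc{Shield}$(\pi^0,\xi_0,\delta/4)$.

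\paragraph{Key differences and their significance}
\begin{itemize}[leftmargin=12pt]
\item \textbf{Fresh samples.} Each outcome is independent of the planner's past when it is read. No union bound over multipliers is needed, so $m$ enters only through logarithms.
\item \textbf{Averages over windows.} The iterates $\pi^k$ may be far from feasible, and only their averages are deployed. Restarting the dual player in each window, with the dummy index available, prevents cancellation between windows. The $\tO(d)$ restarts cost $\tO(H\sqrt{dn}+Hd)$, no more than the primal regret.
\end{itemize}

\section{Theoretical Analysis}

We state the guarantees of the two variants and then show that their leading terms cannot be improved. Full proofs are in Appendix~\ref{app:regret}.

\subsection{Reward Regret and Constraint Violation of the Pessimistic Variant}

\begin{theorem}[Bounded or zero violation]\label{thm:pes}
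Suppose $\xi>0$, and let $\delta\in(0,1)$. Pessimistic ROTA, which does not know $\xi$, has the following guarantees with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item Without a baseline,
\[
\R_T^+(r)\le\tO\Big(\frac H\xi\big(\sqrt{SAH^3T}+\N SAH^3\big)\Big),\qquad
\R_T^+(g)\le\tO\Big(\frac{SAH^3}\xi+\N SAH^3\Big).
\]
The violation bound, including its logarithmic factors, is independent of $T$.
\item Given $\pi^0$ and $\xi_0>0$ with $V_{g_i}^{\pi^0}\ge\alpha_i+\xi_0$ for all $i\in[m]$,
\[
\R_T^+(r)\le\tO\Big(\frac H\xi\sqrt{SAH^3T}+\frac H{\xi_0}\Big(\frac{SAH^3}\xi+\N SAH^3\Big)\Big),\qquad \R_T^+(g)=0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For stochastic rewards, the leading term in (b) improves that of DOPE+ \cite{dopeplus} by a factor $\sqrt S\,\xi/\xi_0$ and that of MA-OPS \cite{maops} by a factor $\sqrt{SH}$.
\end{remark}

\paragraph{Proof sketch}
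By Lemma~\ref{lem:test}(iii), the search stops at the latest when $\epsilon_j\le\xi$. It returns a policy with margin at least $\xi/4$, and Lemma~\ref{lem:test}(i) bounds its violation. Afterwards the shield makes every episode feasible. It pays regret $H/\xi$ per unit of violation of the wrapped procedure, and per unit of error in estimating that violation. Since only $\tO(d)$ blocks are played, the estimation errors sum to $\tO(H\sqrt{dT})$.

\subsection{Reward Regret and Constraint Violation of the Optimistic Variant}

\begin{theorem}[Strong regret and violation without Slater's condition]\label{thm:opt}
For every feasible CMDP with stochastic thresholds and every $\delta\in(0,1)$, with probability at least $1-\delta$, optimistic ROTA satisfies
\[
\max\{\R_T^+(r),\R_T^+(g)\}\ \lesssim\ \iota^2\sqrt{SAH^3T}+\iota^3\N SAH^3,\qquad \iota=\ln(4mSAHT/\delta).
\]
It plays $O(\iota^2SAH)$ blocks.
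\end{theorem}

\begin{remark}\label{rem:compare}
The leading term in \cite{spot}, inherited from \cite{efroni}, is printed as $\sqrt{S\N H^4T}$. A leading term free of $A$ is incompatible with the lower bound of \cite{domingues}, so we read it as $\sqrt{S\N AH^4T}$. Theorem~\ref{thm:opt} improves it by $\sqrt{\N H}$. Both metrics are at most $HT$, and $\min\{HT,\N SAH^3\}\le\sqrt{S\N AH^4T}$. Thus, for the same $\N$, our bound is never worse by more than logarithmic factors. The weak bound of \cite{lly} for $m=1$ has no additive term, so it is smaller than ours when $T\ll\N^2SAH^3$.
\end{remark}

\paragraph{Proof sketch}
\textbf{Step 1.} The primal player follows temporal-difference errors. These have nearly zero mean at every state, so using the wrong occupancy measure $\mu_k$ has only a second-order effect. Their second moments along an episode sum to about $H^2$. This gives primal regret $O(B)$.

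\textbf{Step 2.} The restarted dual player converts this into $\sum_w|w|Y(\bar\pi_w)=O(B)$. Playing $\bar\pi_w$ visits each triple as often, in expectation, as playing the iterates would. The queues are therefore refilled before the next window can empty them. This proves Lemma~\ref{lem:test}.

\textbf{Step 3.} Each certificate lowers the reward target $z_j$ while keeping it at least $J_0(\pi^\star)$. The quantity $\tau/\sqrt{\Lambda_0}$ grows by a factor $4/3$ from one rejection to the next, so there are $O(\log T)$ calls.

\subsection{Safety-Performance Trade-Off}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $S\ge8$, $A\ge2$, $H\ge4\log_2(2S)$, $0<\xi\le H/20$ and $T\ge SAH^3/\xi^2$. For every algorithm, each of the inequalities
\[
\text{(a)}\quad\E\R_T^+(g)\ge c\,\frac{SAH^3}\xi,\qquad\qquad
\text{(b)}\quad\E\R_T^+(g)+\frac\xi H\,\E\R_T^+(r)\ge c\sqrt{SAH^3T}
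\]
holds on some CMDP with $m=1$, $\N=2$, a known threshold, and Slater margin in $[\xi,2\xi]$.
\end{theorem}

Part (b) with $\xi=H/20$ matches the leading term of Theorem~\ref{thm:opt}. Part (a) matches the term $SAH^3/\xi$ in Theorem~\ref{thm:pes}. Part (b) also shows that an algorithm with expected violation at most $\frac c2\sqrt{SAH^3T}$ on all these instances has regret at least $\frac{cH}{2\xi}\sqrt{SAH^3T}$ on one of them. This matches the leading regret term in Theorem~\ref{thm:pes}.

\paragraph{Practical implications}
Zuo and He \cite{spot} suggest blending optimistic and pessimistic thresholds. In the worst case, for large $T$ and up to logarithmic factors, there is no useful middle ground. Reducing the violation substantially below $\sqrt{SAH^3T}$ costs as much regret as making it independent of $T$.

\section{Conclusion}

To leading order and up to logarithms, unknown thresholds, many constraints and strong metrics together cost no more than unconstrained learning. Keeping the violation bounded multiplies the optimal regret by $H/\xi$. We have not shown that the additive term $\N SAH^3$ is necessary. It is dominated in Theorems~\ref{thm:pes}(a) and~\ref{thm:opt} when $T\ge\N^2SAH^3$, except in the bounded-violation guarantee, where it is dominated when $\xi\le1/\N$. ROTA deploys mixtures, has large constants, and solves one convex programme per round, which we assume is done exactly. Obtaining the same rates with a single Markov policy per episode remains open.

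\appendix

\section{Summary of Notation}

Appendices~\ref{app:success}--\ref{app:optimality} analyse one call of \textsc{Test}. They use the following quantities, all determined at the start of round $k$.

\begin{center}
\begin{tabular}{ll}
\toprule
Description & Notation\\
\midrule
Occupancy measure of $\pi^k$ under $\tilde p_k$, and under $p$ & $\mu_k$, and $q_k$\\
Probability that the rollout arrives at $x$ & $q_k^\circ(x)\le q_k(x)$\\
Squared confidence width & $\omega_k(x)=\min\{2,16\N\ell/N_k(x)\}$\\
Expected squared width along the rollout & $\kappa_k=\ip{q_k^\circ}{\omega_k}$\\
Mean of $\ip{\lambda_k}{\tilde u}+W_{k,h+1}(s')-W_{k,h}(s)$ for a fresh outcome at $x$ & $\bar\Delta_k(x)$\\
Second moment of the same variable & $\sigma_k^2(x)$\\
Conditional mean of $\hat y_k$ & $\bar y_k$\\
\bottomrule
\end{tabular}
\end{center}
We also write $B_0=B/C_0$. Since $|W_{k,h}|\le H-h+1$ and $\eta\le1/(8H)$,
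\[
|\Delta_k|,\ |\bar\Delta_k|,\ \sigma_k,\ |\hat y_{k,i}|\le2H,\qquad |\eta\Delta_k|\le\tfrac14,\qquad|\zeta_k|\le\tfrac12 .
\]
The choice of $\eta$ in \eqref{eq:param} gives
\begin{equation}\label{eq:tuning}
d\ell^2/\eta+\eta nH^2\lesssim B_0 .
\end{equation}

\section{Success Event}\label{app:success}

For each $x$, draw in advance an independent sequence $o_1(x),o_2(x),\dots$ of i.i.d.\ outcomes. Let the $j$th real visit to $x$ during the call produce $o_j(x)$. This gives the correct law for the real episodes, and the $j$th read at $x$, if it succeeds, returns $o_j(x)$.

The \emph{ideal planner} uses the same internal randomness as the real one, but reads directly from these sequences. It ignores the rejection rule and the real episodes, and runs for $n$ rounds. It stops early only if a confidence set is empty, in which case all later increments below are taken to be zero. Given the ideal planner's past, each of its reads is a fresh outcome. The two planners agree until the real one terminates or meets an empty queue. From now on, quantities indexed by $k$ refer to the ideal planner.

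Put $\Delta_k^*(x)=\Delta_k(x)$ if $x$ is open, and $\Delta_k^*(x)=\chi_k(x)\bar\Delta_k(x)$ otherwise. Let $Z_k=\eta\Delta_k^*+3\eta^2(\Delta_k^*)^2$. The \emph{success event} $\mathcal E$ is the intersection of the following events.

\begin{enumerate}[label=(E\arabic*)]
\item For all $x$ and $j\le2n$, we have $\Hel^2(\hat p^j(x),p(x))\le2\N\ell/j$, and for all $i$ the mean of $\tilde u_i$ over $o_1(x),\dots,o_j(x)$ is within $\sqrt{2\ell/j}$ of $u_i(x)$.
\item For every $x$, both inequalities of Lemma~\ref{lem:counts} hold for four sequences: the indicators of rollout arrivals at $x$; these indicators times $\omega_k(x)/2$; the requests $\chi_k(x)$; and the indicators of visits to $x$ in real episodes. The last sequence is taken in the filtration of the real process.
\item For every $x$, level $j$ and $\tau\le n$, the sum of $\eta\bar\Delta_k(x)-\zeta_k(x)/\nu_k(x)$ over the rounds $k\le\tau$ in which $x$ has level $j$ and is not boosted is at most $2^j\ell$.
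\item For every $\tau\le n$, $\ \sum_{k\le\tau}\sum_xZ_k(x)\le\sum_{k\le\tau}\big(\eta\ip{\nu_k}{\bar\Delta_k}+7\eta^2\ip{\nu_k}{\sigma_k^2}\big)+\ell$.
\item For every interval $w\subseteq[n]$ and $i\in I$, both $|\sum_{k\in w}(\hat y_{k,i}-\bar y_{k,i})|$ and $|\sum_{k\in w}\ip{\lambda_k}{\hat y_k-\bar y_k}|$ are at most $3H\sqrt{\ell|w|}$.
\end{enumerate}

\begin{lemma}[Success event]
$\mathbb P[\mathcal E]\ge1-\delta$.
\end{lemma}

\begin{proof}
For (E1), there are at most $(j+1)^{\N}\le e^{\N\ell}$ possible empirical laws. Each such law $\hat p$ occurs with probability at most $e^{-j\mathrm{KL}(\hat p\|p)}$ \cite[Section 11.1]{cover}, and $\mathrm{KL}\ge\Hel^2$. So each Hellinger bound fails with probability at most $e^{-\ell}$. Each side of each bound on a mean fails with probability at most $e^{-\ell}$, by Hoeffding's inequality. Event (E2) is covered by Lemma~\ref{lem:counts}. Event (E5) follows from the Azuma--Hoeffding inequality, since $\hat y_{k,i}\in[-H,2H]$.

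For (E3), consider a round in which $x$ has level $j$ and is not boosted; this is known at the start of the round. Put $\theta=2^{-j}<\nu_k(x)$ and $X=\theta\eta\Delta_k(x)/\nu_k(x)$. Then $|X|\le1/4$ and $\theta\zeta_k(x)/\nu_k(x)\ge X+X^2$. Conditionally on the past, $\E X\ge\theta\eta\bar\Delta_k(x)$: equality holds if $x$ is open, and otherwise we use $2H\ge\bar\Delta_k(x)$. Since $e^{-X-X^2}\le1-X$,
\[
\E\exp\big(\theta\eta\bar\Delta_k(x)-\theta\zeta_k(x)/\nu_k(x)\big)\le e^{\theta\eta\bar\Delta_k(x)}\big(1-\theta\eta\bar\Delta_k(x)\big)\le1 .
\]
Ville's inequality for nonnegative supermartingales gives failure probability at most $e^{-\ell}$ for each $(x,j)$.

For (E4), order the pairs $(k,x)$ as the algorithm processes them. Conditionally on the past, $\Delta_k^*(x)$ has mean $\nu_k(x)\bar\Delta_k(x)$ and second moment at most $\nu_k(x)\sigma_k^2(x)$. Also $|Z_k|\le\frac74|\eta\Delta_k^*|\le1$. From $e^z\le1+z+z^2$ for $|z|\le1$ we get
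\[
\E e^{Z_k(x)}\le\exp\big(\eta\nu_k(x)\bar\Delta_k(x)+7\eta^2\nu_k(x)\sigma_k^2(x)\big),
\]
and Ville's inequality applies again.

In total we have used at most $12(m+2)dn^2$ events of probability at most $e^{-\ell}$. By \eqref{eq:param}, their union has probability at most $\delta$.
\end{proof}

In Appendices~\ref{app:eval}--\ref{app:optimality} we work on $\mathcal E$. There are at most two reads at each triple per round, so (E1) gives $p(x)\in\mathcal P_k(x)$ for all $x$ and $k\le n+1$. In particular, no confidence set is empty.

\section{Policy Evaluation}\label{app:eval}

This appendix shows that the planner's model enters the regret only through the squared widths.

\begin{lemma}[Model errors]\label{lem:model}
We have $\sum_{k\le n}\kappa_k\lesssim\N d\ell^2$. For all $k,x,i$ and $h$,
\begin{gather}
\Hel^2(\tilde p_k(x),p(x))\le\omega_k(x),\qquad(\hat u_{k,i}(x)-u_i(x))^2\le2\omega_k(x),\label{eq:width}\\
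\sum_{x\in\X_h}\big(\sqrt{q(x)}-\sqrt{q_k^\circ(x)}\big)^2\le10\kappa_k,\qquad\sum_{x\in\X_h}q(x)\omega_k(x)\le42\kappa_k\qquad\text{for }q\in\{\mu_k,q_k\}.\label{eq:occ}
\end{gather}
\end{lemma}

\begin{proof}
The sum of $\omega_k(x)$ over the rounds with an arrival at $x$ is at most $2+16\N\ell(1+\ln n)$. So (E2) gives $\sum_kq_k^\circ(x)\omega_k(x)\lesssim\N\ell^2$, and we sum over $x$.

The bounds \eqref{eq:width} are trivial when $\omega_k(x)=2$. Otherwise $N_k(x)>8\ell$, so $R_k(x)\ge N_k(x)-2\ell\ge N_k(x)/2$. The triangle inequality for $\Hel$ gives $\Hel^2(\tilde p_k(x),p(x))\le8\N\ell/R_k(x)\le\omega_k(x)$. The bound on $\hat u_k$ follows from (E1).

Let $p^\circ$ equal $p$, except that triples with $N_k(x)<2\ell$ lead to a new absorbing state. Extend $p$ and $\tilde p_k$ so that this state is absorbing for them too. Under $p^\circ$, the policy $\pi^k$ has occupancy $q_k^\circ$ on $\X$. For $p'\in\{\tilde p_k,p\}$ we have $\Hel^2(p^\circ(x),p'(x))\le\omega_k(x)$, because $\omega_k=2$ at the modified triples. Lemma~\ref{lem:hellinger} gives the first part of \eqref{eq:occ}. The second part follows from $q\le2q_k^\circ+2(\sqrt q-\sqrt{q_k^\circ})^2$ and $\omega_k\le2$.
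\end{proof}

\begin{lemma}[Bias and variance]\label{lem:bias}
For every round $k$ and policy $\pi$,
\[
\big|\ip{\lambda_k}{y(\pi^k)-y(\pi)}-\ip{q^\pi-\mu_k}{\bar\Delta_k}\big|\lesssim H^2\kappa_k,\qquad
\ip{\nu_k}{\sigma_k^2}\lesssim H^2+H^3\kappa_k+dH^2/n .
\]
\end{lemma}

\begin{proof}
Telescoping along a trajectory gives $\ip{q^\pi}{\bar\Delta_k}=\ip{\lambda_k}{J(\pi)}-W_{k,1}(s_1)$ for every $\pi$. Hence $\ip{\lambda_k}{y(\pi^k)-y(\pi)}=\ip{q^\pi-q_k}{\bar\Delta_k}$, and it remains to bound $\ip{\mu_k-q_k}{\bar\Delta_k}$. For $x=(h,s,a)$ put
\[
f_x(s')=\ip{\lambda_k}{\hat u_k(x)}+W_{k,h+1}(s')-W_{k,h}(s),\qquad e(x)=\bar\Delta_k(x)-\E_{\tilde p_k(x)}f_x .
\]
The Bellman equation for $W_k$ says that $\sum_a\pi^k_h(a|s)\,\E_{\tilde p_k(x)}f_x=0$ for every $(h,s)$. Both $\mu_k$ and $q_k$ choose actions according to $\pi^k$, so $\ip{\mu_k-q_k}{\bar\Delta_k}=\ip{\mu_k-q_k}{e}$. By \eqref{eq:width} and $\|p-p'\|_1\le2\Hel(p,p')$,
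\[
|e(x)|\le\sqrt{2\omega_k(x)}+2(H-1)\sqrt{\omega_k(x)}\le2H\sqrt{\omega_k(x)} .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:occ},
\[
\sum_{\X_h}|\mu_k-q_k||e|\le\Big(\sum_{\X_h}(\sqrt{\mu_k}-\sqrt{q_k})^2\Big)^{1/2}\Big(8H^2\sum_{\X_h}(\mu_k+q_k)\omega_k\Big)^{1/2}\lesssim H\kappa_k .
\]
Summing over $h$ proves the first claim.

For the second claim, use $|\ip{\lambda_k}{\tilde u-\hat u_k(x)}|\le2$, then $p\le2\tilde p_k+2(\sqrt p-\sqrt{\tilde p_k})^2$ and $|f_x|\le2H$:
\[
\sigma_k^2(x)\le8+2\E_{p(x)}f_x^2\le8+4\E_{\tilde p_k(x)}f_x^2+16H^2\omega_k(x).
\]
Along a trajectory of $(\pi^k,\tilde p_k)$, the variables $f_{x_h}(s_{h+1})$ are martingale differences. Their sum is $\sum_h\ip{\lambda_k}{\hat u_k(x_h)}$ minus its mean, which has variance at most $H^2$. Hence $\sum_x\mu_k(x)\E_{\tilde p_k(x)}f_x^2\le H^2$. With \eqref{eq:occ}, this gives $\ip{\mu_k}{\sigma_k^2}\lesssim H^2+H^3\kappa_k$. Finally, $\nu_k\le\mu_k+1/n$ and $\sigma_k^2\le4H^2$.
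\end{proof}

\section{Feasibility of Replay}

We show that few requests are refused, and that the real episodes supply every read.

\begin{lemma}[Refusals]\label{lem:refuse}
The total number $F$ of refused requests satisfies $F\lesssim\N dH\ell^2$.
\end{lemma}

\begin{proof}
Let $E(x)=2\sum_{k\le n}(\sqrt{\mu_k(x)}-\sqrt{q_k^\circ(x)})^2$. By (E2),
\[
M_k(x)\le2\sum_{k'<k}\nu_{k'}(x)+\ell\le\sum_{k'<k}\mu_{k'}(x)+2\ell\le2\sum_{k'<k}q_{k'}^\circ(x)+E(x)+2\ell\le4N_k(x)+E(x)+6\ell .
\]
Let $k$ be the last round with a refusal at $x$. Then $N_k(x)<2\ell$ or $4N_k(x)\le M_k(x)/2$. In both cases $M_k(x)\le2E(x)+14\ell$. There are at most $M_k(x)+1$ refusals at $x$. By Lemma~\ref{lem:model}, $F\le40H\sum_k\kappa_k+15d\ell\lesssim\N dH\ell^2$.
\end{proof}

\begin{lemma}[Queues]\label{lem:queue}
The real planner never meets an empty queue, and it closes at most $d\ell$ windows.
\end{lemma}

\begin{proof}
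Each arrival count closes at most $\log_2n$ windows, and termination closes one more. This gives at most $d\ell$ windows.

We argue by induction over windows. Suppose the two planners agree before the window that starts at round $k_0$, and the ideal planner reads at $x$ in a round $k$ of this window. Then $N_k(x)\ge2\ell$. No count reached one of $2\ell,4\ell,\dots$ in rounds $k_0,\dots,k-1$. So $N:=N_{k_0}(x)$ satisfies $N\ge2\ell$ and $N_k(x)<2N$.

Up to the end of round $k$, requests account for at most $8N_k(x)$ reads at $x$, by the definition of an open triple. Rollouts account for at most $N_k(x)+1-2\ell$. The total is below $18N$.

The real episodes played before round $k_0$ have conditional probabilities of visiting $x$ that sum to $150\sum_{k'<k_0}q_{k'}(x)$. Apply (E2) to the real visits and then to the arrivals. The number of outcomes appended at $x$ before round $k_0$ is at least
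\[
75\sum_{k'<k_0}q^\circ_{k'}(x)-\ell\ \ge\ 75\cdot\frac{N-\ell}2-\ell\ \ge\ \frac{75N}4-\frac N2\ >\ 18N .
\]
So the read succeeds, and the planners agree throughout the window.
\end{proof}

\section{Optimality of the Primal and Dual Players}\label{app:optimality}

\begin{lemma}[Primal regret]\label{lem:primal}
For all $\tau\le n$ and all policies $\pi$, $\ \sum_{k\le\tau}\ip{\lambda_k}{y(\pi^k)-y(\pi)}\lesssim B_0$.
\end{lemma}

\begin{proof}
All sums over $k$ are over $k\le\tau$. Let $v=(q^\pi+1/n)/2$, which lies in every $\mathcal V_k$.

\emph{Optimism.} Fix $x$ and a level $j$. In a boosted round at this level,
\[
\eta\bar\Delta_k(x)-\frac{\zeta_k(x)}{\nu_k(x)}\le\frac14-\frac1{2\nu_k(x)}\le-\frac1{4\nu_k(x)}\le-2^{j-3}.
\]
If some round at this level is not boosted, then $8\ell$ boosted rounds came before it, and they contribute at most $-2^j\ell$. By (E3), each level therefore contributes at most zero. Multiplying by $v(x)$ and summing gives
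\begin{equation}\label{eq:optimism}
\eta\sum_k\ip{v}{\bar\Delta_k}\le\sum_k\ip{v}{\zeta_k/\nu_k}.
\end{equation}

\emph{Mirror ascent.} The Pythagorean inequality for Bregman projections gives
\[
D(v,\nu_{k+1})\le D\big(v,\nu_k/(1-\zeta_k)\big)=D(v,\nu_k)-\ip{v}{\zeta_k/\nu_k}-\sum_x\ln(1-\zeta_k(x)).
\]
First-order optimality of $\nu_1$ gives $\sum_x(v(x)/\nu_1(x)-1)\le0$, so $D(v,\nu_1)\le d\ln(2n)\le d\ell$. Since $-\ln(1-\zeta)\le\zeta+\zeta^2$ for $|\zeta|\le1/2$,
\begin{equation}\label{eq:omd}
\sum_k\ip{v}{\zeta_k/\nu_k}\le d\ell+\sum_k\sum_x\big(\zeta_k(x)+\zeta_k(x)^2\big).
\end{equation}

\emph{Stability.} If $x$ is not boosted, then $|\zeta_k|\le\frac54|\eta\Delta_k|$, so $\zeta_k+\zeta_k^2\le\eta\Delta_k+3\eta^2\Delta_k^2$. If $x$ is boosted, the same holds after adding $1$ to the right side. There are at most $8d\ell^2$ boosted pairs $(k,x)$. Moreover, $\eta\Delta_k+3\eta^2\Delta_k^2$ equals $Z_k$ unless a request is refused, in which case it is at most $Z_k+6\eta H$. By (E4),
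\begin{equation}\label{eq:stability}
\sum_k\sum_x(\zeta_k+\zeta_k^2)\le8d\ell^2+6\eta HF+\ell+\sum_k\big(\eta\ip{\nu_k}{\bar\Delta_k}+7\eta^2\ip{\nu_k}{\sigma_k^2}\big).
\end{equation}

Combine \eqref{eq:optimism}--\eqref{eq:stability} and use $v-\nu_k=(q^\pi-\mu_k)/2$. By Lemma~\ref{lem:bias} and $\eta H\le1$,
\[
\sum_k\ip{\lambda_k}{y(\pi^k)-y(\pi)}\lesssim\frac{d\ell^2}\eta+\eta nH^2+dH+HF+H^2\sum_k\kappa_k .
\]
Each term is $\lesssim B_0$, by \eqref{eq:tuning} and Lemmas~\ref{lem:model} and~\ref{lem:refuse}.
\end{proof}

\begin{lemma}[Dual gain]\label{lem:dual}
There is a universal constant $C$, not depending on $C_0$, such that for all $\tau\le n$ and all policies $\pi$,
\[
\sum_w|w|\,Y(\bar\pi_w)-CB_0\ \le\ G_\tau\ \le\ \sum_{k\le\tau}\ip{\lambda_k}{y(\pi)}+CB_0 .
\]
Here $w$ ranges over the windows up to round $\tau$, with the last one cut at $\tau$.
\end{lemma}

\begin{proof}
The rollout of round $k$ is stopped with probability at most $\kappa_k$, because $\omega_k=2$ wherever it is stopped. Hence $|\bar y_{k,i}-y_i(\pi^k)|\le H\kappa_k$. By (E5),
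\[
G_\tau\le\sum_{k\le\tau}\ip{\lambda_k}{y(\pi^k)}+3H\sqrt{\ell n}+H\sum_k\kappa_k .
\]
Lemmas~\ref{lem:model} and~\ref{lem:primal} now give the upper bound.

For the lower bound, fix a window $w$ and $i\in I$. The dual player starts $w$ from the uniform distribution, and $|\eta\hat y_{k,i}|\le1$. The usual exponential-weights argument gives
\[
\eta\sum_{k\in w}\hat y_{k,i}-\ln(m+2)\le\sum_{k\in w}\ln\sum_{i'}\lambda_{k,i'}e^{\eta\hat y_{k,i'}}\le\eta\sum_{k\in w}\ip{\lambda_k}{\hat y_k}+4\eta^2H^2|w| .
\]
Since $|w|Y(\bar\pi_w)=\max_{i\in I}\sum_{k\in w}y_i(\pi^k)$, (E5) yields
\[
|w|Y(\bar\pi_w)\le\sum_{k\in w}\ip{\lambda_k}{\hat y_k}+\frac\ell\eta+4\eta H^2|w|+3H\sqrt{\ell|w|}+H\sum_{k\in w}\kappa_k .
\]
There are at most $d\ell$ windows, so $\sum_w\sqrt{|w|}\le\sqrt{d\ell n}$. Sum over $w$ and use \eqref{eq:tuning} and Lemma~\ref{lem:model}. The ideal planner never uses $B$, so no constant depends on $C_0$.
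\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix $C_0=\max\{C,2\}$. On $\mathcal E$, Lemma~\ref{lem:queue} shows that the real planner does not fail, agrees with the ideal one, and plays at most $d\ell$ blocks. Each increment of $G_k$ is at most $2H\le B$, so $G_\tau\le8B$ at termination. By Lemma~\ref{lem:dual}, $\sum_w|w|Y(\bar\pi_w)\le9B$. Multiplying by $150$ gives (i), and convexity of $Y$ gives (ii). On rejection $G_\tau\ge7B$, so the upper bound in Lemma~\ref{lem:dual} gives (iii).
\end{proof}

\section{Regret Analysis}\label{app:regret}

Both metrics are sums of nonnegative terms, so it suffices to bound them when every call is allowed to finish. Each call starts with empty queues, so Lemma~\ref{lem:test} applies conditionally on everything before it. We prove Theorem~\ref{thm:opt} first because Theorem~\ref{thm:pes} uses it.

\subsection{Proof of Theorem~\ref{thm:opt}}

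With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:test} hold for each of the first $j_{\max}$ calls that takes place. Let $\tau_j$, $\bar\pi^{(j)}$ and $a_j$ denote the outputs $\tau$, $\bar\pi$ and $\Lambda_0$ of call $j$.

\paragraph{The targets stay optimistic}
We have $z_1\ge J_0(\pi^\star)$. Suppose call $j$ rejects. Apply Lemma~\ref{lem:test}(iii) to $\pi^\star$, whose constraint shortfalls are nonpositive:
\[
a_j\big(z_j-J_0(\pi^\star)\big)\ge6B .
\]
Hence $a_j\ge6B/H\ge1$ and $J_0(\pi^\star)\le z_{j+1}\le z_j$. In particular, all targets lie in $[0,H]$.

\paragraph{There are few rejections}
Suppose calls $j$ and $j+1$ both reject. Under the targets of call $j$, every shortfall of $\bar\pi^{(j)}$ is at most $9B/\tau_j$. Under the targets of call $j+1$, its reward shortfall is smaller by $6B/a_j$ and the others are unchanged. The certificate of call $j+1$ has total mass $\tau_{j+1}$. Applying it to $\bar\pi^{(j)}$ gives
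\[
6B\le9B\,\frac{\tau_{j+1}}{\tau_j}-6B\,\frac{a_{j+1}}{a_j},\qquad\text{so}\qquad\frac32\cdot\frac{\tau_{j+1}}{\tau_j}\ge1+\frac{a_{j+1}}{a_j}\ge2\sqrt{\frac{a_{j+1}}{a_j}} .
\]
Thus $\tau_j/\sqrt{a_j}$ grows by a factor of at least $4/3$. It lies in $[1,T]$, because $1\le a_j\le\tau_j\le T$. So at most $1+\log_{4/3}T<j_{\max}$ calls reject. A call that does not reject asks for $150T$ episodes and exhausts the budget.

\paragraph{Reward regret and constraint violation}
In every call, $Y\ge\max\{\reg,\vio\}$. By Lemma~\ref{lem:test}(i), both metrics are at most $1350j_{\max}B$, and there are at most $j_{\max}d\ell$ blocks. Since $j_{\max}\lesssim\iota$ and $\ell\lesssim\iota$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:pes}}

The shield decides whether to deliver an episode before that episode is generated, and $\beta\ge\xi_0/(\xi_0+H)>0$. So the wrapped procedure sees data with the same law as without the shield, and its guarantees apply to the delivered episodes.

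\begin{lemma}[Shield]\label{lem:shield}
Run \textsc{Shield}$(\pi^0,\xi_0,\delta)$ for at most $T$ episodes, with $J_i(\pi^0)\ge\xi_0$ for all $i\in[m]$. Let block $w$ have policy $\bar\pi_w$ and $L_w$ delivered episodes. With probability at least $1-\delta$, every policy played is feasible, and
\[
\sum_t\reg(\pi_t)\lesssim\sum_wL_w\reg(\bar\pi_w)+\frac H{\xi_0}\Big(\sum_wL_w\vio(\bar\pi_w)+H\sqrt{\ell'}\sum_w\sqrt{L_w}+H\ell'\Big).
\]
\end{lemma}

\begin{proof}
Given the history at the start of a block, its delivered returns are i.i.d.\ and lie in $[-H,H]$. Apply Hoeffding's inequality with a union bound over $T$ blocks, $T$ sample sizes and $m$ constraints. With probability at least $1-\delta/2$, we always have $|\hat J_i-J_i(\bar\pi_w)|\le H\sqrt{2\ell'/j}$. Then $U_j\ge\vio(\bar\pi_w)$ for all $j\ge0$, and $U_j\le\vio(\bar\pi_w)+2H\sqrt{2\ell'/j}$ for $j\ge1$. The first inequality gives $J_i(\pi_t)\ge-\beta U_j+(1-\beta)\xi_0=0$, which is feasibility.

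Since $1-\beta=\beta U_j/\xi_0$, we have $\reg(\pi_t)\le\beta\big(\reg(\bar\pi_w)+HU_j/\xi_0\big)$. The right side is the conditional mean of
\[
X_t=\mathbf 1\{\text{episode $t$ is delivered}\}\big(\reg(\bar\pi_w)+HU_j/\xi_0\big)\in[0,2H^2/\xi_0].
\]
By Lemma~\ref{lem:counts}, $\sum_t\reg(\pi_t)\le2\sum_tX_t+4\ell'H^2/\xi_0$ with probability at least $1-\delta/2$. To finish, note that $\sum_{j<L_w}U_j\le L_w\vio(\bar\pi_w)+7H\sqrt{\ell'L_w}$.
\end{proof}

We now prove the theorem. The search, the optimistic run and the (at most two) shields each violate their guarantees with probability at most $\delta/4$. Assume none of them does.

\paragraph{The search}
Let $j^\star$ be the first index with $\epsilon_{j^\star}\le\xi$. Since $\xi\le H$, we have $\epsilon_{j^\star}\ge\xi/2$. Some policy has only nonpositive shortfalls for the targets of call $j^\star$, so that call cannot reject, by Lemma~\ref{lem:test}(iii). The search therefore ends at some $j\le j^\star$, with $\tau=n_j$. By Lemma~\ref{lem:test}(ii) and the choice of $n_j$,
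\[
J_i(\bar\pi)\ge\epsilon_j-9B(n_j,\delta_j)/n_j\ge\epsilon_j/2\ge\xi/4\qquad(i\in[m]).
\]
Solving the inequality that defines $n_j$ gives $n_j=\tO(dH^2/\epsilon_j^2+\N dH^2/\epsilon_j)$ for $j\le j^\star$. Hence
\[
\Gamma:=\sum_{j\le j^\star}\epsilon_jn_j=\tO\big(SAH^3/\xi+\N SAH^3\big),
\]
and $\Gamma$ does not depend on $T$. By Lemma~\ref{lem:test}(i), the violation of the search is at most $1350\sum_{j\le j^\star}B(n_j,\delta_j)\le75\Gamma$. The search uses at most $150\sum_{j\le j^\star}n_j\le300\Gamma/\xi$ episodes. Since $\min\{T,SAH^3/\xi^2\}\le\sqrt{SAH^3T}/\xi$, its regret within $T$ episodes is at most
\begin{equation}\label{eq:search}
H\min\{T,300\Gamma/\xi\}\le\tO\Big(\frac H\xi\big(\sqrt{SAH^3T}+\N SAH^3\big)\Big).
\end{equation}

\paragraph{Part (a)}
After the search, the shield has a valid baseline with margin $\epsilon_j/2\ge\xi/4$. By Lemma~\ref{lem:shield}, there is no further violation. By Theorem~\ref{thm:opt}, the first two sums in that lemma are $\tO(\sqrt{SAH^3T}+\N SAH^3)$. There are $\tO(d)$ blocks, so $H\sum_w\sqrt{L_w}=\tO(H\sqrt{dT})$. Thus the regret after the search also obeys the bound in \eqref{eq:search}.

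\paragraph{Part (b)}
Now the search is shielded too, so every episode is feasible. In call $j$ of the search,
\[
H\sum_w\sqrt{L_w}\le H\sqrt{150\,d\ell n_j}\lesssim B(n_j,\delta_j)\le\epsilon_jn_j .
\]
By Lemma~\ref{lem:shield}, the regret during the search is at most a constant times \eqref{eq:search}, plus $\tO(H\Gamma/\xi_0)$. The remaining episodes are bounded as in part (a). Since $\xi_0\le\xi$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Instances}
We attach a rewarding but unsafe branch to the tree construction of \cite{domingues}. Let $L=\lfloor H/2\rfloor$ and $\bar H=\lfloor H/4\rfloor$. Let $h_0\ge1$ be the largest integer with $2^{h_0+1}+4\le S$. The states are $s_1$, a waiting state, a complete binary tree of depth $h_0$, and three absorbing states called good, bad and rich. Any other states are unreachable.

At $s_1$, one action leads to rich and the others to the waiting state. The agent chooses at which of the steps $2,\dots,\bar H+1$ to move from the waiting state to the root. It then moves deterministically to a leaf of its choice. An \emph{arm} is a triple consisting of an arrival step, a leaf and an action. The number of arms is $K=\bar H2^{h_0}A$. Since $H\ge16$, it satisfies $K\ge16$ and $SAH/40\le K\le SAH/8$.

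In the null instance, every arm leads to good or bad with probability $1/2$ each. In instance $j\in[K]$, arm $j$ leads to good with probability $1/2+\epsilon/L$, where $0<\epsilon\le2\xi$. Since $L\ge2H/5$, we have $2\xi\le L/4$. An absorbing state is reached by step $\bar H+h_0+3\le H-L+1$.

Payoffs are deterministic and are zero outside the last $L$ steps. In those steps, $(r,g)$ is $(0,1)$ at good, $(0,0)$ at bad, and $(1,\frac12-\frac{2\xi}L)$ at rich. If a policy enters rich with probability $\phi$ and pulls arm $j$ with probability $\theta$, then in instance $j$
\begin{equation}\label{eq:values}
V_r^\pi=L\phi,\qquad V_g^\pi=L/2-2\xi\phi+\epsilon\theta .
\end{equation}
The attainable pairs are exactly those with $\phi,\theta\ge0$ and $\phi+\theta\le1$. The threshold signal is the constant $\alpha/H$, with the same $\alpha$ in all instances.

\paragraph{The special arm is hard to find}
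Let $T'\le\min\{T,KL^2/(64\epsilon^2)\}$, and let $P_j$ count the pulls of arm $j$ in the first $T'$ episodes. Some $j$ has $\E_0P_j\le T'/K$ under the null instance. By the chain rule, the KL divergence of the null law of these episodes from their law in instance $j$ is
\[
-\tfrac12\ln(1-4\epsilon^2/L^2)\,\E_0P_j\le4(\epsilon/L)^2\,T'/K\le1/16 .
\]
Pinsker's inequality gives
\begin{equation}\label{eq:pulls}
\E_j\sum_{t\le T'}\theta_t=\E_jP_j\le T'/16+T'/\sqrt{32}\le T'/4 .
\end{equation}

\paragraph{Part (a)}
Take $\epsilon=2\xi$ and $\alpha=L/2+\xi$. By \eqref{eq:values}, instance $j$ has Slater margin $\xi$, and $\alpha-V_g^\pi\ge\xi(1-2\theta)$. Let $T'=\lfloor KL^2/(64\epsilon^2)\rfloor$, so that $4\le T'\le T$. By \eqref{eq:pulls}, $\E_j\R_T^+(g)\ge\xi T'/2\gtrsim SAH^3/\xi$.

\paragraph{Part (b)}
Take $T'=T$, $\epsilon=\frac L8\sqrt{K/T}$ and $\alpha=L/2-\xi$. The assumption on $T$ gives $\epsilon\le\xi$, and the Slater margin is $\xi+\epsilon$. By \eqref{eq:values}, an optimal policy has $\phi^\star=(\xi+\epsilon)/(2\xi+\epsilon)$. Hence every policy satisfies
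\[
(\alpha-V_g^\pi)+\frac{2\xi}L\big(V_r^{\pi^\star}-V_r^\pi\big)=\frac{\xi\epsilon}{2\xi+\epsilon}-\epsilon\theta\ge\epsilon\Big(\frac13-\theta\Big).
\]
Sum over episodes, and use \eqref{eq:pulls} and $2/L\le5/H$:
\[
\E_j\R_T^+(g)+\frac{5\xi}H\,\E_j\R_T^+(r)\ge\frac{\epsilon T}{12}\gtrsim\sqrt{SAH^3T}.
\]
Dividing by $5$ completes the proof. \qed

\section{Preparation Lemmas}

Both lemmas are known, and we include short proofs. The second is a form of the subadditivity of squared Hellinger distance; see \cite{foster}.

\begin{lemma}[Counts]\label{lem:counts}
Let $X_1,X_2,\dots\in[0,1]$ be adapted, with conditional means $\bar X_1,\bar X_2,\dots$, and let $\ell>0$. Each of the following holds for all $\tau$ simultaneously, with probability at least $1-e^{-\ell}$:
\[
\sum_{k\le\tau}X_k\le2\sum_{k\le\tau}\bar X_k+\ell,\qquad\qquad\sum_{k\le\tau}\bar X_k\le2\sum_{k\le\tau}X_k+2\ell .
\]
\end{lemma}

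\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\sum_k(X_k-2\bar X_k)$ and $\exp\sum_k(\bar X_k/2-X_k)$ are supermartingales. Apply Ville's inequality.
\end{proof}

\begin{lemma}[Hellinger subadditivity]\label{lem:hellinger}
Let a Markov policy have occupancy measures $q$ and $q'$ under kernels $p$ and $p'$, from the same initial state. Put $\kappa=\sum_xq(x)\Hel^2(p(x),p'(x))$. Then $\sum_{x\in\X_h}(\sqrt{q(x)}-\sqrt{q'(x)})^2\le10\kappa$ for every $h$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the two laws of the trajectory. For a partition of the trajectories into prefixes $\omega=(x_1,\dots,x_j)$, let $\Phi=\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2$. The prefixes of length one give $\Phi=0$. Splitting a prefix $\omega$ that ends in $x$ into its one-step extensions increases $\Phi$ by exactly $\sqrt{P(\omega)P'(\omega)}\,\Hel^2(p(x),p'(x))$.

First keep splitting prefixes of length less than $h$ that satisfy $P'(\omega)\le4P(\omega)$. Each split adds at most $2P(\omega)\Hel^2(p(x),p'(x))$, so afterwards $\Phi\le2\kappa$. Every remaining prefix of length less than $h$ has $P'(\omega)>4P(\omega)$. Splitting it all the way to length $h$ makes its contribution at most
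\[
P(\omega)+P'(\omega)\le5\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2 .
\]
So the partition into prefixes of length $h$ has $\Phi\le10\kappa$. Passing to the law of $x_h$ cannot increase the Hellinger distance.
\end{proof}

\end{document}
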